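\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\arv}{\textsc{Arvada}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\target}{\mathcal{G_O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\term}[1]{\texttt{#1}}
\newcommand{\claim}[1]{\medskip\textbf{\textsc{#1:}}}

\title{Learning Input Grammars with Double Bubbles:\\ A Short Proof of the Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Existence Theorem of Kulkarni, Lemieux, and Sen: if a set of examples exercises every rule of a context-free grammar, then some sequence of bubbles leads the \arv{} algorithm to that grammar's language. The proof has one key operation. It \emph{doubles} the nodes of the target parse trees so that each new label occurs exactly twice and the language is unchanged. Deleting these pairs one at a time flattens the trees, and the deletions, read backwards, are a run of \arv{}. We work in the model of the original proof, but need neither its partial merging nor its assumption that the intended merge partner is chosen. We also show that the theorem fails under the restrictions of the practical algorithm.
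\end{abstract}

\section{Introduction}

A grammar learner that searches by local operations can succeed only if some sequence of those operations reaches the target language. Kulkarni, Lemieux, and Sen~\cite{KLS} give such a guarantee for \arv{}, their algorithm for learning a context-free grammar from examples and an oracle. \arv{} starts with a flat tree for each example. It \emph{bubbles} consecutive siblings under a new node, and keeps this node if its label can be \emph{merged} with another without generating a string that the oracle rejects. The Existence Theorem says that some order of bubbles yields the whole target language, provided that the examples exercise all target rules.

The original proof normalizes the target grammar and then rebuilds its parse trees node by node. It maintains five invariants in order to obtain a labeled isomorphism between the learned trees and the target trees.

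In this paper, we go in the opposite direction. Deleting a node from a tree never enlarges the language, so every stage on the way from the target trees down to the flat trees is automatically valid. What remains is to group the deletions into steps that \arv{} can undo. This is immediate when each label occurs exactly twice, and a cycle of unit rules makes it so. Our contributions are:
\begin{itemize}
\item We prove the Existence Theorem, for arbitrary context-free grammars, from two elementary lemmas.
\item We show that linearly many 2-bubbles suffice, with no partial merging and no choice of merge partner.
\item We give examples showing why the theorem must be read in the model of its original proof~\cite[Appendix~A]{KLS}, rather than as a claim about the practical algorithm.
\end{itemize}

\section{Motivating Example}

Take the grammar $E\to\term{(}E\term{+}E\term{)}\mid\term{n}$ and the single example \term{(n+n)}. We write $X[\cdots]$ for a node labeled $X$ together with its children. Below \arv{}'s root $t_0$, the parse tree is
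\[
t_0[\,E[\,\term{(}\,E[\term{n}]\,\term{+}\,E[\term{n}]\,\term{)}\,]\,].
\]

\subsubsection{Doubling}
We replace the three $E$-nodes by three stacks of two nodes: $E_1$ over $E_2$, $E_2$ over $E_3$, and $E_3$ over $E_1$. This gives the tree $\T_3$ in Fig.~\ref{fig:run}. Its rules include the ring $E_1\to E_2\to E_3\to E_1$. So the three labels are interchangeable, and the language is still that of $E$.

\subsubsection{Deleting}
Next we delete both $E_3$-nodes, then both $E_2$-nodes, then both $E_1$-nodes. We arrive at the flat tree $\T_0$, and at no point does the language grow.

\subsubsection{Reversing}
Read from the bottom up, each step in Fig.~\ref{fig:run} inserts two nodes and gives them one new label. That is a 2-bubble. It stays within the target language, so \arv{} accepts it.

\begin{figure}[h]
\begin{align*}
\T_3&=t_0[\,E_1[E_2[\,\term{(}\,E_2[E_3[\term{n}]]\,\term{+}\,E_3[E_1[\term{n}]]\,\term{)}\,]]\,]\\
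\T_2&=t_0[\,E_1[E_2[\,\term{(}\,E_2[\term{n}]\,\term{+}\,E_1[\term{n}]\,\term{)}\,]]\,]\\
\T_1&=t_0[\,E_1[\,\term{(}\,\term{n}\,\term{+}\,E_1[\term{n}]\,\term{)}\,]\,]\\
\T_0&=t_0[\,\term{(}\,\term{n}\,\term{+}\,\term{n}\,\term{)}\,]
\end{align*}
\caption{Downwards, a sequence of deletions. Upwards, a run of \arv{}.}
\label{fig:run}
\end{figure}

\section{Technique}
\label{sec:technique}

We begin with the problem statement. Let $\target$ be any context-free grammar, with start symbol $Z$, and let $L=\lang(\target)$ be the oracle's language. Let $S\subseteq L$ be finite, and fix a derivation of each $s\in S$. As in~\cite{KLS}, $S$ is \emph{sufficiently expressive} if the rules used in these derivations generate $L$. In particular, this holds if every rule is used. Let $N$ be the total number of steps in the derivations.

\subsection{Main Algorithm}
\label{sec:model}

\textbf{Forests}: A \emph{forest} $\T$ has one finite ordered tree for each $s\in S$. The root is labeled $t_0$, and the terminal nodes are leaves that spell $s$. A nonterminal node labeled $A$ whose children are labeled $X_1,\dots,X_r$, where $r\ge0$, \emph{induces} the rule $A\to X_1\cdots X_r$. These rules, with start symbol $t_0$, form the \emph{induced grammar}, whose language we write as $\lang(\T)$. In the \emph{flat} forest, the roots are the only nonterminal nodes. (The main text of~\cite{KLS} places a node $t_c$ above each character $c$. We regard it as part of the leaf.)

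\textbf{Bubbles}: A \emph{run} is a sequence of consecutive children of one node, at a specified position. It may have any length, including zero. It is \emph{ordinary} if it contains at least two of the children, but not all. To \emph{bubble} a run is to put in its place a new node, with a fresh label, that has the run as its children. A \emph{1-bubble} does this once. A \emph{2-bubble} does it twice in succession, so its two runs are disjoint or nested.

\textbf{Merges}: A \emph{merge} identifies two labels. It is \emph{valid} if the resulting language is contained in $L$. As in the original proof, we assume that validity is checked correctly.
\begin{itemize}
\item A 2-bubble is accepted exactly when merging its two fresh labels is valid. That merge is then performed.
\item A 1-bubble is accepted if its fresh label has a valid merge with some old label. We assume nothing about which one is chosen. If \emph{partial merging} is enabled, a nonterminal may first be split into copies that each keep all of its rules. Such a split does not change the language.
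\end{itemize}

Given a sequence of bubbles, \arv{} starts from the flat forest and considers them in order. It then continues with its own candidates, the bubbles on ordinary runs, in any order. When none is accepted, it returns the induced grammar.

\claim{Existence Theorem} If $S$ is sufficiently expressive, there is a sequence of at most $N$ 2-bubbles such that \arv{}, considering them in order, accepts them all and returns a grammar $\mathcal G$ with $\lang(\mathcal G)=\lang(\target)$.

\textbf{Proof Outline:} Double the nodes of the target parse trees, linking the copies of each nonterminal in a ring. Delete the resulting pairs of equally labeled nodes one at a time, and reverse the process.

Appendix~\ref{sec:appendix} gives the complete proof.

\section{Evaluation}

We compare our proof with that of~\cite{KLS} in two respects.

\subsection{Machinery}

The original proof uses coalesceable nonterminals, the range of the algorithm, properly contained substrings, strong graph isomorphisms, and an induction on five properties P1--P5. We use none of these. Properties P1--P4 ensure that each bubble is legal and that its node lands in the right place. Here this needs no argument, because each bubble is defined as the inverse of a deletion. The validity of all the merges follows from a single inclusion of languages.

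\subsection{Assumptions}

The original proof assumes \emph{full} partial merging, between all pairs of nonterminals. Our sequence never invokes a partial merge.

Property P5 further requires that each 1-bubble receive the label that the target prescribes. Validity alone does not guarantee this: several merges may be valid at once, and a valid merge can be harmful later (Section~\ref{sec:initial}). Our sequence consists of 2-bubbles, for which \arv{} has no choice to make.

In exchange, the ring uses runs that are not ordinary, even for targets on which the original proof uses only ordinary ones. If the choice of partner is granted, as in~\cite{KLS}, the ring can simply be left out. Appendix~\ref{sec:commentary} gives this still shorter argument.

\section{Discussion and Threats to Validity}
\label{sec:discussion}

Section~\ref{sec:model} follows the appendix of~\cite{KLS}. There, every target node is learned by a bubble, whatever the length of its rule. The induction starts from the flat trees. A bubble is specified by an interval of positions in one example.

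The practical algorithm~\cite[Algorithm~1]{KLS} differs on all three points. It proposes only ordinary runs, begins with a greedy pass of merges, and applies a bubble at every occurrence of its label sequence. We do not prove the theorem for that algorithm, because each of these differences can make it false.

In the three main examples below, all words of $L$ have the same length. Hence, as long as the language stays within $L$, each label derives strings of only one length, its \emph{width}. Labels of different widths cannot be merged, even partially.

\subsection{Ordinary Runs Only}

Take $Z\to AAB$, $A\to B\mid c$, $B\to a\mid b$, and $S=\{acb\}$. Every rule is exercised, and $L=\{a,b,c\}^2\{a,b\}$. The only ordinary runs are $ac$ and $cb$. They overlap, so there is no 2-bubble. A 1-bubble creates the only label of width two, so it is rejected. The initial pass cannot merge all of $t_a,t_b,t_c$, since $ccc\notin L$. Thus one of the three letters begins no word of the returned grammar.

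Empty runs are likewise needed when the target has $\varepsilon$-rules. Without them, the grammar $Z\to aZ\mid\varepsilon$ with $S=\{a\}$ never yields $\varepsilon$. Our proof uses empty runs only for targets with such rules.

\subsection{Initial Merges}
\label{sec:initial}

Take $Z\to aCC\mid bcd$, $C\to c\mid d$, and $S=\{acd,bcd\}$. The only valid merge in the flat forest is that of $t_a$ with $t_b$, so the initial pass performs it. From then on, every nonterminal with a rule $X\to a$ also has the rule $X\to b$, because merges pool rules and splits copy them. Any later grammar that generates $acc\in L$ therefore generates $bcc\notin L$.

\subsection{Bubbling Every Occurrence}

Take $Z\to AAab$, $A\to a\mid b$, and $S=\{abab\}$. Allow all nonempty runs, but apply each bubble at every occurrence. As in the practical algorithm, try partial merges only if no full merge is valid.

A 1-bubble of width one can always merge fully with the label beneath it, so labels of width one are never split. The two $a$'s therefore always carry identical stacks of width-one nodes, as do the two $b$'s. Every word of $L$ ends in $ab$, so the top label of each stack derives only its own letter. Moreover, in any tree over $abab$, nodes of equal width at least two have equal yields. By induction on derivations, their labels derive only those yields. The language remains $\{abab\}$.

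\section{Related Work}

The closest work is the original proof~\cite{KLS}, and we know of no other proof of the theorem. We take from it the idea of reading the bubbles off the target parse trees. Part~(b) of our Deletion Lemma is the standard inlining of a single-rule nonterminal, which also underlies its Range Lemma. The observation that later steps lose no strings is its Generalization Theorem. We prove both facts directly.

The ring is borrowed from satisfiability. Tovey~\cite{Tovey} bounds the number of occurrences of a variable by replacing it with copies linked in a cycle of implications. We do the same with unit rules, so that each label fits into a single 2-bubble.

Bubbling and merging resemble the chunking and merging operators of Stolcke and Omohundro~\cite{SO}, whose search is guided by a Bayesian score instead of an oracle. For regular languages, Dupont, Miclet, and Vidal~\cite{DMV} describe the search space obtained by merging states, given a structurally complete sample.

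Among \arv{}'s successors, \textsc{TreeVada}~\cite{TreeVada} documents runs on which an accepted bubble blocks further progress. \textsc{XVada}~\cite{XVada} inserts single-child nodes in order to learn non-recursive rules that \arv{} misses, which is a practical use of runs of length one.

\section{Conclusion}

We proved the Existence Theorem for \arv{} by doubling the nodes of the target parse trees and deleting them in pairs. The argument covers all context-free grammars and shows that 2-bubbles alone suffice. Like the original, it uses the target trees to choose the bubbles. Finding a good sequence from the oracle alone remains the job of heuristics.

\appendices

\section{Proof of Existence}
\label{sec:appendix}

This appendix proves the \textsc{Existence Theorem} from the definitions in Section~\ref{sec:technique}. It relies on no cited result.

\subsection{Definitions}

\textbf{Deletion}: An \emph{inner} node is a nonterminal node other than a root. To \emph{delete} an inner node is to replace it by the sequence of its children. Up to the name of its label, this is undone by bubbling that sequence.

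\textbf{Ring Forest}: Let $\Q$ be a forest in which $t_0$ labels only roots. For each other nonterminal $A$, list the nodes labeled $A$ as $u_1,\dots,u_n$. Take new labels $A_1,\dots,A_n$, the \emph{copies} of $A$, and put $A_{n+1}=A_1$. Replace each $u_i$ by an \emph{upper} node labeled $A_i$, whose only child is a \emph{lower} node labeled $A_{i+1}$, which receives the children of $u_i$. The result is the \emph{ring forest} of $\Q$. Each copy labels exactly two nodes, one upper and one lower.

\subsection{Proofs}

\claim{Deletion Lemma} Let $\T'$ be obtained from $\T$ by deleting an inner node $x$. Then (a) $\lang(\T')\subseteq\lang(\T)$, and (b) equality holds if no other node has the label of $x$.

\textbf{Proof:} Suppose that $x$ induces $X\to\gamma$ and its parent induces $A\to\alpha X\beta$. In $\T'$ the parent induces $A\to\alpha\gamma\beta$, and every other node induces the same rule as before. The new rule is a two-step derivation in $\T$, which gives (a).

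In case (b), $X$ occurs in no other rule of $\T$. So in a derivation of a terminal string, each use of $A\to\alpha X\beta$ is matched by a use of $X\to\gamma$, and these are the only steps involving $X$. Replacing each such pair by $A\to\alpha\gamma\beta$ gives a derivation in $\T'$. $\blacksquare$

\claim{Ring Lemma} If $\R$ is the ring forest of $\Q$, then $\lang(\R)=\lang(\Q)$.

\textbf{Proof:} Replacing each copy $A_i$ by $A$ turns every rule of $\R$ into a rule of $\Q$ or into a trivial rule $A\to A$. Hence $\lang(\R)\subseteq\lang(\Q)$.

Conversely, every rule of $\Q$ arises in this way from a rule of $\R$, induced by a root or a lower node. The upper nodes induce $A_1\to A_2,\dots,A_n\to A_1$, so any copy of $A$ derives any other. We can therefore follow any derivation of $\Q$ in $\R$: before each step, we move around the ring to the copy that the corresponding rule of $\R$ expands. $\blacksquare$

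\claim{Existence Theorem} If $S$ is sufficiently expressive, there is a sequence of at most $N$ 2-bubbles such that \arv{}, considering them in order, accepts them all and returns a grammar $\mathcal G$ with $\lang(\mathcal G)=\lang(\target)$.

\textbf{Proof:} Put a new root $t_0$ above the parse tree of each fixed derivation. This forest has $N$ inner nodes. Its rules are $t_0\to Z$ and those used in the derivations, so its language is $L$. Delete every inner node whose label occurs only once, and let $\R$ be the ring forest of the result. By \textsc{Deletion Lemma}~(b) and the \textsc{Ring Lemma}, $\lang(\R)=L$.

List the copies in $\R$ in any order as $X_1,\dots,X_m$, where $m\le N$. Put $\T_m=\R$, and obtain $\T_{j-1}$ from $\T_j$ by deleting the two nodes labeled $X_j$. Then $\T_0$ is the flat forest, and by \textsc{Deletion Lemma}~(a),
\[
\lang(\T_0)\subseteq\lang(\T_1)\subseteq\dots\subseteq\lang(\T_m)=L.
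\]
Let $b_j$ be the 2-bubble on $\T_{j-1}$ that puts the two deleted nodes back. Merging its two fresh labels, under the name $X_j$, gives $\T_j$. This merge is valid because $\lang(\T_j)\subseteq L$. So \arv{} accepts $b_1,\dots,b_m$ in turn and reaches the language $L$.

No later step changes the language. Bubbling preserves it by \textsc{Deletion Lemma}~(b), and so does splitting. A merge maps derivations to derivations, so it loses no string, and a valid merge adds no string outside $L$. Finally, bubbling an ordinary run increases the number of nodes with at least two children. That number is bounded by the number of childless nodes, which stays fixed. So \arv{} halts and returns a grammar for $L$. $\blacksquare$

\subsection{Commentary}
\label{sec:commentary}

The ring serves only to take the choice of merge partner away from \arv{}. Suppose instead, as in~\cite{KLS}, that a 1-bubble is merged with the intended label. Then the \textsc{Deletion Lemma} alone gives a successful sequence of 1- and 2-bubbles.

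Take the target parse trees with $Z$ renamed $t_0$, and delete the inner nodes whose labels occur only once. By (b), the language is $L$. Now delete the remaining inner nodes one at a time, except that the last two nodes with any label other than $t_0$ are deleted together. In reverse, a single deletion is a 1-bubble merged with a label that is already present, and a double deletion is a 2-bubble. By (a), all of these merges are valid. The last paragraph of the proof above then applies unchanged.

This variant inserts only nodes of the target trees. If every target rule has at least two symbols on its right-hand side, then every nonterminal node has at least two children throughout, and all of the runs are ordinary.

\end{document}
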